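# A Short Proof of the Classification of Vacuous Reduct Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vacuous reduct semantics keeps the extensions of a base semantics $\sigma$ whose reducts admit no non-empty extension under a second semantics $\tau$. Blümel and Thimm classified, for finite argumentation frameworks, the semantics obtained when $\sigma$ and $\tau$ range over nine classical semantics. We give a short proof of the whole classification. Only two base semantics need to be examined, because the other seven follow by intersecting sets. The characterisations that accompany the classification follow as well, except for one that is false and that we correct. We also derive the criteria of Blümel and Thimm for existence and directionality, and their principle-based analysis of undisputed semantics.

## 1 Introduction

In an abstract argumentation framework (AF) [7], arguments are the vertices of a directed graph and attacks are its edges. A semantics selects the sets of arguments, called extensions, that can be accepted together. Accepting a set settles its members and their targets. The unsettled part of the graph is the *reduct* [3].

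Thimm [11] proposed to accept a $\sigma$-extension only if a second semantics $\tau$ finds nothing acceptable in its reduct. This defines the vacuous reduct semantics $\mathrm{vac}_\sigma(\tau)$. The main result of Blümel and Thimm [6], summarised in their Table 1, classifies these semantics on finite AFs for nine classical choices of $\sigma$ and $\tau$. They proceed one base semantics at a time, through 25 propositions and 7 corollaries, and draw on earlier results about the reduct [4, 5, 11].

Most of this case analysis can be avoided. Whether a reduct is vacuous does not depend on $\sigma$, so the table is a table of intersections. Its admissible row determines six further rows, and its conflict-free row determines the remaining one. Three short lemmas then suffice. We prove all three and assume no earlier result about reducts.

This paper makes the following contributions, all for finite AFs.

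- We prove the full classification of [6] by this route (Section 3).
- We deduce the accompanying characterisations, correcting the one for ideal base and stable vacuity (Section 3).
- We reprove the existence and directionality criteria and the analysis of undisputed semantics from [6] (Section 4).

Notation is fixed in Section 2. Section 5 compares the proof with earlier work and Section 6 concludes. Proofs not given in the text are in the appendix.

## 2 Preliminaries

An *AF* is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$ and $E^-$ the set of attackers of $E$. The *range* of $E$ is $E\cup E^+$. A set $U$ is *unattacked* if $U^-\subseteq U$.

We write $F{\downarrow}_S$ for the subgraph induced by $S$, and $F^\circ$ for $F$ with its self-attackers deleted. The *reduct* $F^E$ is $F$ with the range of $E$ deleted. If $D$ is a set of arguments of $F^E$, then
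$$(F^E)^D=F^{E\cup D},\tag{1}$$
since both sides delete the ranges of $E$ and $D$.

A *semantics* assigns to each AF a family of subsets of $A$. Inclusions and intersections of semantics are taken AF by AF. The arguments *defended* by $E$ form the set $\Gamma(E)=\{a\mid \{a\}^-\subseteq E^+\}$. A set $E$ is

- *conflict-free* ($\mathsf{cf}$) if $E\cap E^+=\emptyset$, and *naive* ($\mathsf{na}$) if it is maximal conflict-free;
- *admissible* ($\mathsf{adm}$) if it is conflict-free and $E\subseteq\Gamma(E)$, and *complete* ($\mathsf{co}$) if moreover $E=\Gamma(E)$;
- *preferred* ($\mathsf{pr}$) if it is maximal admissible;
- *grounded* ($\mathsf{gr}$) if it is the least complete set;
- *ideal* ($\mathsf{id}$) if it is the greatest admissible set contained in all preferred sets;
- *stable* ($\mathsf{stb}$) if it is conflict-free with range $A$;
- *semi-stable* ($\mathsf{sst}$) if it is preferred and its range is maximal among the ranges of preferred sets.

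We use only the following textbook facts [1, 7, 8]. The grounded and ideal extensions exist. Replacing "admissible" by "complete" in the definitions of $\mathsf{pr}$ and $\mathsf{id}$, as [6] does, changes nothing. Finally,
$$\mathsf{stb}\subseteq\mathsf{sst}\subseteq\mathsf{pr}\subseteq\mathsf{co}\subseteq\mathsf{adm}\subseteq\mathsf{cf},\qquad \mathsf{gr}\subseteq\mathsf{co},\qquad\mathsf{id}\subseteq\mathsf{co}.\tag{2}$$

## 3 Instantiations of vacuous reduct semantics

We treat the vacuity condition as a semantics in its own right.

**Definition 1.** For semantics $\sigma$ and $\tau$, put
$$V_\tau(F)=\{E\subseteq A\mid\tau(F^E)\subseteq\{\emptyset\}\},\qquad \mathrm{vac}_\sigma(\tau)=\sigma\cap V_\tau .$$

Three further semantics occur in the classification. They are the *undisputed*, *ub-complete* and *cogent stable* semantics:
$$\mathsf{ud}=\mathrm{vac}_{\mathsf{cf}}(\mathsf{adm}),\qquad \mathsf{co}_{ub}(F)=\{E\in\mathsf{cf}(F)\mid\Gamma(E)\subseteq E\},\qquad \mathsf{stb}_{cog}(F)=\mathsf{stb}(F^\circ).$$

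**Theorem 1** (Blümel and Thimm [6]). *On finite AFs, $\mathrm{vac}_\sigma(\tau)$ is given by Table 1 for all nine choices of $\sigma$ and of $\tau$.*

| $\sigma\backslash\tau$ | $\mathsf{adm},\mathsf{co},\mathsf{pr},\mathsf{sst}$ | $\mathsf{gr}$ | $\mathsf{id}$ | $\mathsf{stb}$ | $\mathsf{cf},\mathsf{na}$ |
|---|---|---|---|---|---|
| $\mathsf{adm}$ | $\mathsf{pr}$ | $\mathsf{co}$ | $\mathsf{adm}_1^*$ | $\mathsf{adm}_2^*$ | $\mathsf{adm}_3^*$ |
| $\mathsf{co}$ | $\mathsf{pr}$ | $\mathsf{co}$ | $\mathsf{adm}_1^*$ | $\mathsf{co}_1^*$ | $\mathsf{adm}_3^*$ |
| $\mathsf{pr}$ | $\mathsf{pr}$ | $\mathsf{pr}$ | $\mathsf{pr}$ | $\mathsf{pr}$ | $\mathsf{adm}_3^*$ |
| $\mathsf{gr}$ | $\mathsf{gr}_1^*$ | $\mathsf{gr}$ | $\mathsf{gr}_2^*$ | $\mathsf{gr}_3^*$ | $\mathsf{gr}_4^*$ |
| $\mathsf{id}$ | $\mathsf{id}_1^*$ | $\mathsf{id}$ | $\mathsf{id}$ | $\mathsf{id}_2^*$ | $\mathsf{id}_3^*$ |
| $\mathsf{stb}$ | $\mathsf{stb}$ | $\mathsf{stb}$ | $\mathsf{stb}$ | $\mathsf{stb}$ | $\mathsf{stb}$ |
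| $\mathsf{sst}$ | $\mathsf{sst}$ | $\mathsf{sst}$ | $\mathsf{sst}$ | $\mathsf{sst}$ | $\mathsf{sst}_1^*$ |
| $\mathsf{cf}$ | $\mathsf{ud}$ | $\mathsf{co}_{ub}$ | $\mathsf{cf}_1^*$ | $\mathsf{cf}_2^*$ | $\mathsf{stb}_{cog}$ |
| $\mathsf{na}$ | $\mathsf{na}_1^*$ | $\mathsf{na}_2^*$ | $\mathsf{na}_3^*$ | $\mathsf{na}_4^*$ | $\mathsf{stb}_{cog}$ |

*Table 1. The classification. A starred symbol is the name that [6] gives to the first cell in which it occurs.*

We begin by comparing the columns.

**Lemma 1.** *We have $V_{\mathsf{na}}=V_{\mathsf{cf}}$ and $V_{\mathsf{co}}=V_{\mathsf{pr}}=V_{\mathsf{sst}}=V_{\mathsf{adm}}$, as well as*
$$V_{\mathsf{cf}}\subseteq V_{\mathsf{adm}}\subseteq V_{\mathsf{id}}\subseteq V_{\mathsf{gr}},\qquad V_{\mathsf{adm}}\subseteq V_{\mathsf{stb}}.$$
*Moreover, $\mathsf{stb}\subseteq V_\tau$ for every semantics $\tau$.*

### 3.1 Conflict-freeness as base semantics

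Two of the vacuity conditions can be checked one argument at a time.

**Lemma 2.** *$\mathsf{cf}\cap V_{\mathsf{gr}}=\mathsf{co}_{ub}$ and $\mathsf{cf}\cap V_{\mathsf{cf}}=\mathsf{stb}_{cog}\subseteq\mathsf{na}$.*

### 3.2 Admissibility as base semantics

For an admissible set, the other three conditions can be read off from its admissible supersets. The next lemma is known; see Section 5.

**Lemma 3.** *Let $E\in\mathsf{adm}(F)$. The map $D\mapsto E\cup D$ is an isomorphism, with respect to inclusion, from $\mathsf{adm}(F^E)$ onto the admissible supersets of $E$ in $F$. Such a set $D$ is stable in $F^E$ iff $E\cup D$ is stable in $F$.*

For admissible $E$, let $\mathrm{cl}(E)$ be the union of the admissible sets that lie in every preferred superset of $E$. This union contains $E$, defends itself, and lies in a preferred set. It is therefore the greatest admissible set that lies in every preferred superset of $E$.

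**Proposition 1.** *Let $E\in\mathsf{adm}(F)$. Then*

1. *$E\in V_{\mathsf{adm}}(F)$ iff $E$ is preferred;*
2. *$E\in V_{\mathsf{gr}}(F)$ iff $E$ is complete;*
3. *$E\in V_{\mathsf{id}}(F)$ iff $\mathrm{cl}(E)=E$;*
4. *$E\in V_{\mathsf{stb}}(F)$ iff no stable extension properly contains $E$;*
5. *$E\in V_{\mathsf{cf}}(F)$ iff $E\in\mathsf{stb}_{cog}(F)$.*

### 3.3 The remaining base semantics

The rest of the table needs no further reasoning about attacks.

*Proof of Theorem 1.* Lemma 1 justifies the grouping of the columns. Lemma 2 gives the row $\mathsf{cf}$ and, on intersecting with $\mathsf{na}$, the row $\mathsf{na}$. Proposition 1 gives the top row.

Intersecting the inclusions of Lemma 1 with $\mathsf{adm}$ yields
$$\mathsf{stb}\subseteq\mathsf{adm}_3^*\subseteq\mathsf{pr}\subseteq\mathsf{adm}_1^*\subseteq\mathsf{co},\qquad\mathsf{pr}\subseteq\mathsf{adm}_2^*.\tag{3}$$
Every preferred set contains the ideal extension $I$, so $\mathrm{cl}(I)=I$. Hence also $\mathsf{id}\subseteq\mathsf{adm}_1^*$.

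In the other six rows $\sigma\subseteq\mathsf{adm}$, so each cell is the intersection of $\sigma$ with the top entry of its column. Now (2) and (3) give the following.

- $\mathsf{co}$ contains the top entries of columns 1, 2, 3 and 5.
- $\mathsf{pr}$ and $\mathsf{sst}$ lie in the first four top entries, and $\mathsf{pr}$ contains the fifth.
- $\mathsf{stb}$ lies in all five.
- $\mathsf{gr}$ and $\mathsf{id}$ lie in the second, and we have just seen that $\mathsf{id}$ lies in the third.

In each case the cell is the smaller of the two semantics. Every other cell only introduces a name. ∎

The further characterisations in Section 3 of [6] are either stated above or collected in the next corollary, with one correction.

**Corollary 1.** *Let $F$ be an AF.*

1. *For $\sigma\in\{\mathsf{adm},\mathsf{co}\}$,*
$$\mathrm{vac}_\sigma(\mathsf{stb})(F)=\mathsf{stb}(F)\cup\{E\in\sigma(F)\mid E\text{ lies in no stable extension}\}\neq\emptyset .$$
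*In particular $\mathsf{co}_1^*\subseteq\mathsf{adm}_2^*$, and $\mathsf{adm}_2^*(F)=\mathsf{adm}(F)$ if $\mathsf{stb}(F)=\emptyset$.*
2. *For $\sigma\in\{\mathsf{gr},\mathsf{id}\}$, the equality $\mathrm{vac}_\sigma(\tau)(F)=\sigma(F)$ holds*
   - *for $\tau=\mathsf{adm}$ iff $\mathsf{pr}(F)=\sigma(F)$, which for $\sigma=\mathsf{id}$ means $|\mathsf{pr}(F)|=1$;*
   - *for $\tau=\mathsf{id}$ iff $\mathsf{id}(F)=\sigma(F)$;*
   - *for $\tau=\mathsf{stb}$ iff $\mathsf{stb}(F)\subseteq\sigma(F)$;*
   - *for $\tau=\mathsf{cf}$ iff $\sigma(F)\subseteq\mathsf{stb}_{cog}(F)$, or equivalently iff $\sigma(F)=\mathsf{pr}(F)\subseteq\mathsf{adm}_3^*(F)$.*
3. *For admissible $E$, the least $\mathsf{adm}_1^*$-extension containing $E$ is $\mathrm{cl}(E)$.*
4. *For each $E\in\mathsf{adm}_3^*(F)$, some $E'\in\mathsf{sst}_1^*(F)$ has a reduct that is an induced subgraph of $F^E$. Hence $\mathsf{sst}_1^*(F)=\emptyset$ iff $\mathsf{adm}_3^*(F)=\emptyset$.*
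5. *$\mathsf{ud}\subseteq\mathsf{cf}_1^*\subseteq\mathsf{co}_{ub}$.*

The correction is in item 2, for $\sigma=\mathsf{id}$ and $\tau=\mathsf{stb}$. Section 3.5 of [6] gives the condition $|\mathsf{stb}(F)|\le1$, which is necessary but not sufficient. Table 1 is not affected.

**Example 1.** Take the AF from the appendix of [6] with mutual attacks $b\leftrightarrow a\leftrightarrow c\leftrightarrow d$ and a self-attack on $d$. Its preferred extensions are $\{a\}$ and $\{b,c\}$, and only the latter is stable. The ideal extension is $\emptyset$, whose reduct $F$ has a non-empty stable extension. Thus $\mathrm{vac}_{\mathsf{id}}(\mathsf{stb})(F)=\emptyset$ although $|\mathsf{stb}(F)|=1$.

The same AF confirms two separations stated in [6]. The admissible set $\{b\}$ contains the ideal extension but is not in $\mathsf{adm}_1^*(F)$, since $\mathrm{cl}(\{b\})=\{b,c\}$. Also, $\{a\}\in\mathsf{adm}_3^*(F)\setminus\mathsf{sst}_1^*(F)$.

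## 4 Principle-based Analysis

We take the principles in the form used in [6]; see also [2, 4, 12]. Each condition below is required for all AFs $F$, all $E,E'\in\sigma(F)$ and all unattacked sets $U$.

| Principle | Condition on $\sigma$ |
|---|---|
| conflict-freeness | $E\in\mathsf{cf}(F)$ |
| admissibility | $E\in\mathsf{adm}(F)$ |
| context-freeness | $E\in\sigma(F{\downarrow}_S)$ whenever $E\subseteq S\subseteq A$ |
| reinstatement | $\Gamma(E)\subseteq E$ |
| modularization | $E\cup D\in\sigma(F)$ for all $D\in\sigma(F^E)$ |
| meaningless reduct | $\sigma(F^E)\subseteq\{\emptyset\}$ |
| existence | $\sigma(F)\ne\emptyset$ |
| single-status | $\sigma(F)$ has exactly one member |
| I-maximality | $E\subseteq E'$ implies $E=E'$ |
| abstention | each $a\in E\cap E'^+$ is outside the range of some extension |
| directionality | $\sigma(F{\downarrow}_U)=\{S\cap U\mid S\in\sigma(F)\}$ |
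| neglection of self-attackers | $\sigma(F)=\sigma(F^\circ)$ |
| separation | $\sigma(F{\downarrow}_U)\subseteq\{\emptyset\}$ implies $\sigma(F)=\sigma(F{\downarrow}_{A\setminus U})$ |

Both inclusions needed for directionality rest on one equivalence.

**Lemma 4.** *Let $\tau$ be directional, $U$ unattacked in $F$, and $E\subseteq A$. Then $E\cap U\in V_\tau(F{\downarrow}_U)$ iff every $\tau$-extension of $F^E$ is disjoint from $U$.*

**Proposition 2** ([6]). *Let $\sigma$ satisfy modularization and let $\tau\subseteq\sigma$. If $\sigma$ satisfies existence, so does $\mathrm{vac}_\sigma(\tau)$. If $\sigma$ and $\tau$ are directional, so is $\mathrm{vac}_\sigma(\tau)$.*

Since $\mathsf{cf}$ does not satisfy modularization, undisputed semantics is treated separately.

**Theorem 2** ([6]). *Of the thirteen principles above, $\mathsf{ud}$ satisfies exactly conflict-freeness, reinstatement, existence and directionality.*

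## 5 Discussion

The closest work is [6], which contains the only earlier proof of the full classification that we know of. The saving here comes from the order of the argument. In [6], extensions are moved between an AF and a reduct anew for admissible, complete, preferred, grounded and ideal bases, mostly by contradiction. Here this is done once, in Lemma 3, and the comparison between bases reduces to inclusions. The cells that [6] quotes from [5, 11], and the facts about reducts that it quotes from [4], are proved along the way or are not needed.

The individual ingredients have precedents. One direction of Lemma 3 is the modularization property of Baumann, Brewka and Ulbricht [4], who also characterise preferred and complete extensions through the reduct. Dvořák, König, Ulbricht and Woltran prove both directions, even for collective attacks [9, Theorem 4.6]. Thimm proves the case of minimal non-empty admissible sets [10, Theorem 1], and Zhang and Liu [13] use a reduction of the same kind to compare preferred and stable semantics. The two equalities of Lemma 2 are from [5]. Lemma 1 combines a comparison of vacuity conditions from [5] with observations from [6], where the description of $\mathsf{adm}_1^*$ by a closure also appears informally.

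Section 4 stays closer to [6], and the gain there is smaller. A maximal choice replaces the iterated construction of extensions. The observation behind Lemma 4, the lifting of an undisputed set by a preferred extension, and the two counterexample AFs all come from [6].

## 6 Conclusion

On finite AFs, the classification of vacuous reduct semantics follows from an ordering of the vacuity conditions and the evaluation of two rows. The same method applies to other bases. For any $\sigma\subseteq\mathsf{adm}$ and any of the nine vacuity conditions, Proposition 1 already describes $\mathrm{vac}_\sigma(\tau)$.

## A Omitted Proofs of Section 3

*Proof of Lemma 1.* We have $V_\tau\subseteq V_{\tau'}$ whenever every AF with a non-empty $\tau'$-extension has a non-empty $\tau$-extension. This holds in particular if $\tau'\subseteq\tau$. By (2) and $\mathsf{na}\subseteq\mathsf{cf}$, only three inclusions between vacuity conditions remain.

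- $V_{\mathsf{na}}\subseteq V_{\mathsf{cf}}$, because every conflict-free set lies in a naive one.
- $V_{\mathsf{id}}\subseteq V_{\mathsf{gr}}$, because the grounded extension lies in the ideal one.
- $V_{\mathsf{sst}}\subseteq V_{\mathsf{adm}}$, because by finiteness the range of an admissible set lies in the range of a semi-stable one, and only $\emptyset$ has empty range.

Finally, the reduct of a stable extension has no arguments, so $\mathsf{stb}\subseteq V_\tau$. ∎

*Proof of Lemma 2.* Let $E$ be conflict-free. An argument of $F^E$ has no attacker in $E$. So it has no attacker in $F^E$ iff all its attackers lie in $E^+$, that is, iff it belongs to $\Gamma(E)$. Moreover $\Gamma(E)\cap E^+=\emptyset$, as otherwise $E$ would attack itself. Hence the arguments of $F^E$ without attackers there are exactly those of $\Gamma(E)\setminus E$. The grounded extension of an AF is empty iff every argument has an attacker, which proves the first equality.

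Next, $E\in V_{\mathsf{cf}}(F)$ iff every argument outside the range of $E$ attacks itself, that is, iff $E$ is stable in $F^\circ$. In that case each argument outside $E$ is attacked by $E$ or by itself, so $E$ is naive. ∎

*Proof of Lemma 3.* Let $B$ be the argument set of $F^E$. Since $E^-\subseteq E^+$, no attack joins $E$ and $B$ in either direction. Every conflict-free superset of $E$ equals $E\cup D$ for a unique $D\subseteq B$. For any $D\subseteq B$, the set $E\cup D$ is conflict-free iff $D$ is.

The set $E$ defends itself. An attacker of $D$ lies either in $E^+$, where $E$ attacks it, or in $B$, where $E$ does not. So $E\cup D$ defends itself in $F$ iff $D$ defends itself in $F^E$. This gives the bijection, which preserves inclusion in both directions. By (1), corresponding sets have the same reduct, and an admissible set is stable iff its reduct is empty. ∎

*Proof of Proposition 1.* Items 2 and 5 are Lemma 2 restricted to admissible sets. The isomorphism of Lemma 3 matches the non-empty admissible (stable) sets of $F^E$ with the admissible (stable) proper supersets of $E$. This gives items 1 and 4.

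In each of the two isomorphic orders, consider the greatest element lying below all maximal elements. In one order it is the ideal extension of $F^E$, and in the other it is $\mathrm{cl}(E)$. So the ideal extension of $F^E$ is $\mathrm{cl}(E)\setminus E$, which gives item 3. ∎

*Proof of Corollary 1.*

1. No stable extension properly contains another, so the formula restates Proposition 1(4). By (2) and (3), the family contains $\mathsf{pr}(F)\neq\emptyset$.
2. Let $\sigma(F)=\{E\}$. Then $E$ lies in every preferred extension, and hence in every stable one. So $E$ is preferred iff it is the only preferred extension, $\mathrm{cl}(E)$ is the ideal extension, and every stable extension other than $E$ properly contains $E$. Now apply Proposition 1. For the two reformulations, note that a unique preferred extension is ideal and that $\mathsf{adm}_3^*\subseteq\mathsf{pr}$.
3. The sets $E$ and $\mathrm{cl}(E)$ have the same preferred supersets, so $\mathrm{cl}(E)$ is a fixed point of $\mathrm{cl}$. Enlarging $E$ can only remove preferred supersets, so $\mathrm{cl}$ is monotone. Every fixed point containing $E$ therefore contains $\mathrm{cl}(E)$.
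4. Take a semi-stable $E'$ whose range contains that of $E$. Then $F^{E'}$ is an induced subgraph of $F^E$, so it too consists of self-attackers. The last claim follows since $\mathsf{sst}_1^*\subseteq\mathsf{adm}_3^*$.
5. Intersect $V_{\mathsf{adm}}\subseteq V_{\mathsf{id}}\subseteq V_{\mathsf{gr}}$ with $\mathsf{cf}$. ∎

## B Omitted Proofs of Section 4

*Proof of Lemma 4.* No attack enters $U$ from outside, so the ranges of $E$ and $E\cap U$ agree on $U$. Thus $(F{\downarrow}_U)^{E\cap U}$ is the part of $F^E$ inside $U$, and this part is unattacked in $F^E$. By directionality, its $\tau$-extensions are the sets $D\cap U$ with $D\in\tau(F^E)$. ∎

*Proof of Proposition 2.* For existence, choose a maximal $E\in\sigma(F)$. Every $D\in\tau(F^E)$ is disjoint from $E$ and satisfies $E\cup D\in\sigma(F)$, so $D=\emptyset$.

For directionality, let $U$ be unattacked. If $E\in\mathrm{vac}_\sigma(\tau)(F)$, then $E\cap U\in\mathrm{vac}_\sigma(\tau)(F{\downarrow}_U)$ by the directionality of $\sigma$ and Lemma 4.

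Conversely, let $S\in\mathrm{vac}_\sigma(\tau)(F{\downarrow}_U)$. As $\sigma$ is directional, some $E\in\sigma(F)$ has $E\cap U=S$. Choose a maximal such $E$. Every $D\in\tau(F^E)$ is disjoint from $U$ by Lemma 4, so $E\cup D$ is again a $\sigma$-extension meeting $U$ in $S$. Hence $D=\emptyset$. ∎

*Proof of Theorem 2.* We have $\mathsf{pr}\subseteq\mathsf{ud}\subseteq\mathsf{co}_{ub}$ by Proposition 1(1) and Corollary 1(5). This gives existence, conflict-freeness and reinstatement.

Let $U$ be unattacked. The attackers of a subset of $U$, and their attackers, lie in $U$. So a subset of $U$ is admissible in $F{\downarrow}_U$ iff it is admissible in $F$, and intersecting with $U$ preserves admissibility. The same holds for conflict-freeness. Thus $\mathsf{adm}$ and $\mathsf{cf}$ are directional, and Lemma 4 shows that $E\in\mathsf{ud}(F)$ implies $E\cap U\in\mathsf{ud}(F{\downarrow}_U)$.

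Conversely, let $S\in\mathsf{ud}(F{\downarrow}_U)$ and take $P\in\mathsf{pr}(F^S)$. By Lemma 4, $P$ is disjoint from $U$, so it does not attack $S$. As $P$ lies in $F^S$, it is not attacked by $S$. Hence $S\cup P$ is conflict-free and meets $U$ in $S$. It is undisputed by (1) and Proposition 1(1) applied to $P$ in $F^S$. This proves directionality.

For the failures, let $F$ have arguments $a,b,c$ and attacks $(a,a),(a,b),(b,c)$. The conflict-free sets are $\emptyset$, $\{b\}$ and $\{c\}$. Their reducts are $F$, $F{\downarrow}_{\{a\}}$ and $F{\downarrow}_{\{a,b\}}$, none of which has a non-empty admissible set. So $\mathsf{ud}(F)=\{\emptyset,\{b\},\{c\}\}$.

- This family violates admissibility, single-status and I-maximality.
- We have $\{b\}\in\mathsf{ud}(F^{\{c\}})$ and $\{b,c\}\notin\mathsf{ud}(F)$. This violates meaningless reduct and modularization.
- We have $\mathsf{ud}(F{\downarrow}_{\{b,c\}})=\{\{b\}\}$ and $\mathsf{ud}(F{\downarrow}_{\{a\}})=\{\emptyset\}$. This violates context-freeness, neglection of self-attackers, and separation with $U=\{a\}$.

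Finally, the undisputed sets of the two-cycle $a\leftrightarrow b$ are $\{a\}$ and $\{b\}$, which violates abstention. ∎
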